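# Tight Bounds for History-Independent Union–Find via Reversed Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

A data structure is history independent if the distribution of its memory depends only on its current contents. We determine the cost of this property for union–find. In the cell-probe model with $\Theta(\log n)$-bit words, the optimal expected amortized time is $\Theta(\log n)$, compared with inverse-Ackermann time without the requirement. The upper bound was known. Our lower bound holds already for weak history independence, where the memory is observed only once. The proof treats an update as a coupling of two memory distributions, a view that comes from exact machine unlearning, and runs this coupling both forwards and backwards. For canonical representations, we also prove a logarithmic lower bound that holds for any query time.

## 1 Introduction

The memory of a data structure often says more than its interface does. Consider a service that merges records found to belong to the same household. Its interface reveals only the current grouping. A standard union–find forest also reveals which records were linked first. *History independence* [Mic97, NT01] excludes such leaks: all operation sequences that produce the same contents must produce the same distribution of memory.

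For dictionaries this property is essentially free [NT01, BG07]. For union–find the known solution is much slower than the classical one. Union by rank with path compression takes amortized time $O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function [Tar75]. The history-independent solution of Naor and Teague [NT01] takes expected amortized time $O(\log n)$. Their work left open whether history independence has an inherent price in the cell-probe model.

Counting erased information does not answer the question. Merging two sets of size $m$ must erase about $2m$ bits, which say which side each element came from. Over a balanced sequence of merges this amounts to $O(n\log n)$ bits, or only $O(n)$ words. A structure might pack these bits together, or hide them by secret sharing, and so forget them at constant amortized cost.

**Problem statement (informal).** Maintain a partition of $n$ elements under Union and Find so that the distribution of the whole memory depends only on the current partition. Can this be done in amortized time $o(\log n)$?

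### 1.1 Our contributions

**A tight bound.** The answer is no. Every history-independent union–find structure with $O(\log n)$-bit words makes $\Omega(n\log n)$ expected probes on some sequence of $O(n)$ operations (Theorem 1). There is no restriction on how the memory is organized.

**No stable encoding of partitions.** Ullah, Mai, Rao, Rossi and Arora [UMRRA21] approach exact unlearning as a transport problem. They choose a state distribution that moves little under an edit, and implement the edit as a coupling. We show that partitions have no such distribution if Find is fast. When Find takes $O(\log n)$ probes, merging four random sets of size $m$ changes $\Omega(m)$ cells in expectation under every coupling (Theorem 2).

**Extensions.**

- *Writes only.* The bound on Union counts only modified cells, so Union may read the entire memory for free.
- *Statistical history independence.* The bound on Union tolerates a total variation error of $2^{-w}$, where $w$ is the word size.
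- *Canonical representations.* If the memory is a function of the partition and an initial random string, the logarithmic bound holds for any query time (Theorem 3).

The main text contains the constructions and derives the theorems from them. The supporting proofs are in the appendices.

### 1.2 Related work

The closest work is the upper bound of [NT01]. To our knowledge, the best previous amortized lower bound for history-independent union–find was the inverse-Ackermann bound of Fredman and Saks [FS89], which applies to all union–find structures. Lower bounds that exploit history independence are known in restricted models. Examples are uniquely represented pointer structures [AO95], comparison-based heaps and queues under strong history independence [BP06], and list labeling [BCF+22]. The cell-probe bounds for oblivious structures [LN18] concern an observer who sees every access but no cell contents. Our observer sees the contents once and sees no accesses.

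The connection between data deletion and history independence appears in [GGV20]. From [UMRRA21] we take the view that an exact update is a transport plan for the entire state, whose cost is bounded below by a distance between distributions. That paper uses the view to design algorithms for convex risk minimization. We use the additional fact that a transport plan can be reversed.

Three other tools have precedents. Giving a decoder a small set of frequently probed cells is standard in cell-probe arguments; see [PT06]. Our count of consecutive changes to a cell across time scales is modeled on the information-transfer method [PD06]. Theorem 3 combines the Poincaré method for non-embeddability [LLR95] with the spectral-gap induction of [CCL03].

## 2 Problem setup and preliminaries

Logarithms and entropies are in base two. Throughout, $n$ is sufficiently large.

### 2.1 Union–find and history independence

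The structure maintains a partition $P$ of $[n]$, initially into singletons. The operation Union$(x,y)$ merges the sets containing $x$ and $y$. The operation Find$(x)$ returns the name of the set containing $x$. The structure may choose the names.

A *memory* consists of $2^w$ cells of $w\ge\log n$ bits each. A *probe* reads or writes one cell, and computation is free. Initialization is free and may be randomized. Each operation may use fresh random bits, and only the memory persists between operations. Operation sequences are fixed in advance.

A memory *represents* $P$ if the sets of $P$ have distinct names such that Find$(x)$, run on this memory, returns the name of the set of $x$ with probability one. A correct structure always holds a memory that represents the current partition.

**Definition 1 (History independence).** A structure is *history independent* if there are distributions $\mu_P$ such that, after any operation sequence producing $P$, its memory has law $\mu_P$.

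This is the weak notion of [NT01], so our lower bounds also apply to the strong notion.

**Definition 2 (Encoding).** An *encoding* is a Find algorithm together with distributions $\mu_P$ supported on memories that represent $P$. It has *query time* $t\ge1$ if, for every $P$ and $x$, Find$(x)$ makes at most $t$ expected probes on a memory drawn from $\mu_P$.

Every history-independent structure gives an encoding.

### 2.2 Couplings and transport distance

Let $\Delta(M,M')$ be the number of cells in which two memories differ. Define
$$W(\mu,\nu)=\min\ \mathbb E\,\Delta(M,M'),$$
where the minimum is over all couplings of $M\sim\mu$ and $M'\sim\nu$.

Suppose some operations of a history-independent structure turn $P$ into $P'$. The memories before and after them form a coupling of $\mu_P$ and $\mu_{P'}$. Hence
$$\mathbb E[\text{number of writes}]\ \ge\ W(\mu_P,\mu_{P'}).\tag{1}$$

### 2.3 Balanced partitions

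A *$(k,m)$-instance* consists of a set $U\subseteq[n]$ of size $km$ and a fixed partition of $[n]\setminus U$. We write $A=(A_1,\dots,A_k)$ for a uniformly random ordered partition of $U$ into sets of size $m$. We write $\mu_A$ for the memory distribution of the resulting partition of $[n]$.

For $I\subseteq[k]$, let $A/I$ be the partition obtained by merging the sets indexed by $I$, and let $A_{-I}=(A_j)_{j\notin I}$. Note that $A_{-I}$ determines $A/I$.

## 3 Main results

**Theorem 1 (Main theorem).** *Let $\log n\le w\le n^{1/30}$.*

1. *For every history-independent union–find structure with query time $t\le n^{1/30}$, some sequence of fewer than $n$ Unions makes*
$$\Omega\!\left(n\log n\cdot\min\left\{1,\frac{\log^2 n}{wt}\right\}\right)$$
*writes in expectation.*
2. *If $w=O(\log n)$, every history-independent union–find structure makes $\Omega(n\log n)$ expected probes on some sequence of fewer than $n$ Unions and at most $n$ Finds.*
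3. *If $w\ge3\log n$, there is a history-independent structure that uses one probe per Find and $O(n\log n)$ expected probes for any sequence of fewer than $n$ Unions.*

Part 3 is the known upper bound, which we prove for completeness. We comment on the other parts.

**Separation:** Without history independence, the sequences in part 2 cost $O(n\alpha(n))$ probes [Tar75]. Part 1 also gives a separation for writes alone. Union by size makes $O(1)$ writes per Union and answers Find in $O(\log n)$ probes. With the same query time and word size, history independence forces $\Omega(\log n)$ amortized writes.

**Role of the query time:** For $w=O(\log n)$, allowing Find to make $O(\log n)$ probes instead of one saves at most a constant factor in the cost of Union.

The lower bounds follow from a statement that involves no update algorithm.

**Theorem 2 (Transport lower bound).** *Let $\log n\le w\le n^{1/30}$, and consider an encoding with query time $t\le n^{1/30}$. In every $(k,m)$-instance with $k\ge\sqrt n$ and $m\ge1024$,*
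$$\mathbb E_{A,I}\,W(\mu_A,\mu_{A/I})=\Omega\!\left(m\cdot\min\left\{1,\frac{\log^2n}{wt}\right\}\right),$$
*where $I$ is a uniformly random four-element subset of $[k]$.*

**Statistical error:** Suppose only that any two histories of the same partition give laws within total variation distance $2^{-w}$. Define $\mu_P$ using one fixed history of $P$. Since $\Delta\le2^w$, inequality (1) holds with an additive loss of $2$. For $t,w=O(\log n)$, the proof of part 1 therefore still gives $\Omega(n\log n)$ writes.

Call a structure *canonical* if, for each value of a random string fixed at initialization, its memory is an injective function of the partition.

**Theorem 3 (Canonical structures).** *Every canonical structure makes $\Omega(n\log^2n/w)$ expected writes on some sequence of fewer than $n$ Unions, whatever its query time.*

## 4 Main ideas

This section is an informal guide to the proof of Theorem 2.

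### 4.1 Running an update backwards

Suppose that four sets of size $m$ can be merged by changing $\varepsilon m$ cells. Given the merged memory, sample a predecessor from the coupling. This also changes $\varepsilon m$ cells on average. By history independence, it splits the merged set into four *fresh* uniformly random parts.

Merging and then unmerging is thus a reversible Markov chain that changes few cells per step. After $R$ steps on disjoint sets, it has forgotten how $R$ blocks of $4m$ elements were originally split. We regard the original split as a coloring with four colors. We reach a contradiction by predicting this coloring from the final memory and a little advice.

### 4.2 Comparing two pasts

Find$(x)$ behaves identically on the old and new memories until it first probes a changed cell. Group the elements of each block by this cell. If few cells changed, and each is read by few blocks, then there are few groups. The groups are also nearly monochromatic, because four randomly chosen sets seldom read a common cell unless that cell is popular.

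The final memory does not reveal which cells changed, and listing them costs too much advice. Instead we sample a second past, independently, from the conditional distribution given the present. For each $x$, the two pasts mark two positions on the same probe sequence. By symmetry, the sampled position comes no later than the real one at least half the time. In that case $x$ also reached the sampled cell in the real past. One color per sampled group therefore predicts about half of the real colors, whereas guessing predicts a quarter.

### 4.3 Popular cells and reversibility

A changed cell read by $X$ blocks can create $X$ groups. Alternatively, we can restore it using $O(w)$ bits of advice. Its cost is therefore about $\min\{w,X\}$, and we need a run length $R$ at which the total cost is small.

The difficulty is that popularity changes over time. At every time scale, the popular cells might be exactly those that are about to change. Reversibility limits this. A cell that is likely to change in the next $R$ steps is equally likely to have changed in the previous $R$ steps. Such two-sided events can be charged to consecutive changes of the cell, with constant total charge over all dyadic $R$. Averaging over $\Theta(\log n)$ scales then offsets the factor $w$.

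## 5 Algorithms

Algorithm 1 is the data structure for the upper bound. Algorithms 2 and 3 are used only in the lower bound and need not be efficient.

### 5.1 *random-leader*

Each element $x$ stores the leader of its set in $\mathrm{lead}[x]$, and Find returns this value. Each leader $\ell$ stores $\mathrm{size}[\ell]$ and a list $\mathrm{item}[\ell,1],\dots,\mathrm{item}[\ell,\mathrm{size}[\ell]]$ of its set. All other cells are zero.

> **Algorithm 1: Union$(x,y)$ for *random-leader***
>
> 1. Set $\ell=\mathrm{lead}[x]$ and $\ell'=\mathrm{lead}[y]$. Stop if they are equal.
> 2. Exchange $\ell$ and $\ell'$ with probability $\mathrm{size}[\ell']/(\mathrm{size}[\ell]+\mathrm{size}[\ell'])$.
> 3. For each $z$ in the list of $\ell'$:
>    - Set $\mathrm{lead}[z]=\ell$. Increase $\mathrm{size}[\ell]$ by one, and call the new size $s$.
>    - Draw $j$ uniformly from $[s]$. Set $\mathrm{item}[\ell,s]=\mathrm{item}[\ell,j]$, and then set $\mathrm{item}[\ell,j]=z$.
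> 4. Zero the size and the list of $\ell'$.

Line 2 maximally couples a uniform leader of either set with a uniform leader of their union. It is the mini-batch coupling of [UMRRA21] for a mini-batch of size one.

**Proposition 1.** *The structure random-leader is history independent. Merging sets of sizes $a$ and $b$ takes $O(\min\{a,b\})$ expected probes.*

### 5.2 *merge-unmerge*

For the rest of this section, fix an encoding with query time $t$ and a $(k,m)$-instance. For each $A$ and each four-element set $I$, fix an optimal coupling of $\mu_A$ and $\mu_{A/I}$. Let $\mathcal E_I$ be the experiment that draws $A$ uniformly and then draws $(M,M')$ from this coupling.

The law $\pi$ of $(A,M)$ in $\mathcal E_I$ does not depend on $I$. Put
$$r=2\,\mathbb E_{A,I}\,W(\mu_A,\mu_{A/I}).$$

> **Algorithm 2: one step of *merge-unmerge* from $(A,M)$**
>
> 1. Draw a uniformly random four-element set $I\subseteq[k]$.
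> 2. Draw $M'$ from its conditional law in $\mathcal E_I$ given $(A,M)$.
> 3. Draw the new state from the conditional law of $(A,M)$ in $\mathcal E_I$ given $(A_{-I},M')$.

Start the chain at $(A^0,M^0)\sim\pi$. Step $i$ uses the index set $I_i$ and produces the state $(A^i,M^i)$.

**Proposition 2.** *The chain is stationary and reversible, and $\mathbb E\,\Delta(M^{i-1},M^i)\le r$. Conditionally on the index sets, the following hold.*

1. *Given $A^0,\dots,A^{i-1}$, the partition $A^i$ is obtained from $A^{i-1}$ by uniformly resplitting the union of the sets indexed by $I_i$.*
2. *Given $A^0,\dots,A^i$, the memory $M^i$ has law $\mu_{A^i}$.*

We next measure how the chain interferes with queries. Draw random tapes $\omega=(\omega_x)_{x\in U}$ independently of the chain. The *trace* of $x$ on a memory is the sequence of addresses probed by Find$(x)$ with tape $\omega_x$, followed by its output if it halts. Each query runs on its own copy of the memory. Outputs and addresses are treated as different kinds of symbols.

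Say that $A^0_j$ *reads* a cell $c$ if $c$ occurs in the trace on $M^0$ of some element of $A^0_j$. We use the following notation.

- $d_c$ is the number of sets $A^0_j$ that read $c$.
- $X_{c,R}$ is the number of $i\le R$ such that $A^0_j$ reads $c$ for some $j\in I_i$.
- $C_R$ is the set of cells in which $M^{i-1}$ and $M^i$ differ for some $1\le i\le R$.

The bound on the query time gives
$$\mathbb E\sum_c d_c\le kmt.\tag{2}$$
Define the *repair cost* of the first $R$ steps as
$$\Gamma_R=\sum_{c\in C_R}\min\{w,X_{c,R}\}.$$

**Proposition 3.** *For every set $\mathcal R\subseteq\{1,2,4,\dots\}$ of size $J\le w$,*
$$\sum_{R\in\mathcal R}\frac{\mathbb E\,\Gamma_R}{R}\ \le\ Jr+20\sqrt{rwmt}.$$

### 5.3 *two-pasts*

Fix $R$, and let $\mathcal D$ be the event that $I_1,\dots,I_R$ are pairwise disjoint. A *run* consists of the tapes $\omega$, the initial state and the first $R$ steps, conditioned on $\mathcal D$.

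The $i$th *block* is $\bigcup_{j\in I_i}A^0_j$. The blocks contain $N=4mR$ elements in total. For $x\in A^0_j$ with $j\in I_i$, the *color* $\chi(x)\in[4]$ is the rank of $j$ in $I_i$. Let $B$ record the index sets, the blocks, and the sets $A_j^0$ outside the blocks. Thus $(B,\chi)$ determines $A^0$.

A cell $c$ is a *hub* if $d_c>k/(600t)$. An element of a block is *confused* if its trace on $M^0$ contains a non-hub cell that is also read by one of the other three sets in that block.

> **Algorithm 3: *two-pasts***
>
> 1. Let $S$ consist of all hubs and all $c\in C_R$ with $X_{c,R}>w$. The advice $Z$ lists the addresses in $S$ and their contents in $M^0$.
> 2. Put $Y=(B,\omega,M^R,Z)$. Form $\widetilde M$ from $M^R$ by restoring the cells listed in $Z$.
> 3. For each $x$ in a block, take the first entry of its trace on $M^0$ that is either an address where $M^0$ and $\widetilde M$ differ, or the output. Call this entry $e(x)$ and its position $p(x)$.
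> 4. Draw a second run, independently, from the conditional law given $Y$. Define $e^*(x)$ and $p^*(x)$ in that run as in line 3.
> 5. Divide each block into *groups* according to the value of $e^*(x)$. Call $x$ *covered* if $p^*(x)\le p(x)$ and $x$ is not confused in the original run.
> 6. Assign to each group the original color of one of its covered elements, or color $1$ if it has none. Predict this color for the whole group.

Comparing the accuracy of the prediction with the information it uses gives the following bound.

**Proposition 4.** *If $m\ge1024$ and $10^5wt^2\le R\le\sqrt k/4$, then $\mathbb E\,\Gamma_R\ge mR/10$.*

The expectation here is unconditional, as in Proposition 3.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

**Part 1.** We apply Theorem 2, which is proved in Section 6.2. Let $n'>n/4$ be the largest power of four that is at most $n$. We generate a random sequence of Unions on $[n']$ in stages $m=1,4,\dots,n'/4$. In stage $m$, repeatedly choose four of the remaining sets of size $m$ uniformly at random and merge them with three Unions.

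Consider a stage with $1024\le m\le\sqrt n/8$. Before each of its first $n'/(8m)$ merges, the number of remaining sets of size $m$ is
$$k\ge \frac{n'}{2m}\ge\sqrt n.$$
Condition on the sets of size $4m$ already formed. The process is invariant under permutations of $[n']$, so the remaining sets form a uniformly random partition of the remaining elements. We are therefore in a $(k,m)$-instance.

By (1) and Theorem 2, the next merge makes $\Omega(m\min\{1,\log^2n/(wt)\})$ expected writes. Sum over these $n'/(8m)$ merges and over the $\Omega(\log n)$ stages considered. This gives the claimed bound for the random sequence, and hence for some fixed sequence.

**Part 2.** If the structure has query time $\log n$, apply part 1. Otherwise there are $P$ and $x$ such that Find$(x)$ makes more than $\log n$ expected probes under $\mu_P$. Build $P$ and call Find$(x)$ a total of $n$ times. Find does not change the partition, so the memory has law $\mu_P$ before every call. The expected cost exceeds $n\log n$.

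**Part 3.** The structure *random-leader* uses $n^2+2n\le2^w$ addresses. Charge each merge to the elements of the smaller set. An element is charged at most $\log n$ times, since its set at least doubles each time. Proposition 1 now gives the bound. ∎

### 6.2 Proof of Theorem 2

Let $\mathcal R$ be the set of powers of two in $[10^5wt^2,\sqrt k/4]$, and let $J=|\mathcal R|$. We have $wt^2\le n^{1/10}$ and $\sqrt k\ge n^{1/4}$. For large $n$ it follows that
$$\tfrac1{10}\log n\le J\le\log n\le w.$$
Propositions 3 and 4 give
$$\frac{Jm}{10}\le Jr+20\sqrt{rwmt}.$$
One of the two terms on the right is at least $Jm/20$. Therefore
$$r\ge m\cdot\min\left\{\frac1{20},\ \frac{J^2}{400^2\,wt}\right\}.$$
The theorem follows from the definition of $r$. ∎

### 6.3 Proof of Theorem 3

We use the following inequality, proved in Appendix D.

**Lemma 5.** *In a $(k,m)$-instance with $k\ge2$, let $I$ be a uniformly random two-element subset of $[k]$. Every real function $f$ of $A$ satisfies*
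$$\operatorname{Var}f\le(k-1)\,\mathbb E_I\,\mathbb E\operatorname{Var}(f\mid A_{-I}).$$

Fix the initial random string and an instance with $m\ge2$ and $k\ge\sqrt n$. Write $F(P)$ for the memory of the partition $P$.

There are at least $(k!)^{m-1}$ unordered partitions of $U$ into sets of size $m$. To see this, divide $U$ into $m$ rows of $k$ elements and match each later row bijectively to the first. The logarithm of this count is $\Omega(km\log n)$. On the other hand, at most $2^{3wD}$ memories lie within distance $D$ of a given memory. Since $F$ is injective, an independent copy $A'$ of $A$ satisfies
$$\mathbb E\,\Delta(F(A),F(A'))=\Omega(km\log n/w).$$

Obtain $A''$ from $A$ by uniformly resplitting the two sets indexed by $I$. Apply Lemma 5 to the indicator that cell $c$ of $F(A)$ has value $v$, and sum over all $c$ and $v$. This gives
$$\mathbb E\,\Delta(F(A),F(A'))\le(k-1)\,\mathbb E\,\Delta(F(A),F(A'')).$$
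The pairs $(A,I)$ and $(A'',I)$ have the same law, and $A/I=A''/I$. The triangle inequality therefore yields
$$\mathbb E\,\Delta(F(A),F(A/I))=\Omega(m\log n/w).$$
Average over the initial string. Then sum over stages as in Section 6.1, merging two sets at a time instead of four. ∎

## 7 Discussion

Theorem 1 determines the amortized cost per operation of history-independent union–find. Three variants remain open.

1. **Slow queries.** For $w=\Theta(\log n)$, our bound on Union weakens once $t\gg\log n$ and becomes trivial at $t=\log^2n$. Theorem 3 shows that slow queries do not help canonical structures. We do not know whether they help under weak history independence.
2. **Pairwise queries.** Theorem 2 uses queries that return a name. Only Theorem 3 covers structures that just report whether two elements are in the same set.
3. **Computational history independence.** The decoder samples from conditional distributions and is not efficient. Our proof does not apply when the history only has to be hidden from efficient observers.

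## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We maintain the following invariant. Independently for each set, the leader is a uniform element of the set and the list is an independent uniform ordering of it. This describes a law that depends only on the partition.

Consider a merge of sets of sizes $a$ and $b$. Each side keeps its leader with probability proportional to its size, so the new leader is uniform on the union. Now condition on the winning side, both old leaders, the losing list and the data of all other sets. The winning list is still uniformly ordered, and each insertion in line 3 preserves uniformity. Line 4 erases the old list. The invariant follows.

The expected number of moved elements is $2ab/(a+b)\le2\min\{a,b\}$, and each costs $O(1)$ probes. ∎

**Proof of Proposition 2.** Fix $I$ and start from $\pi$. The old and new states are conditionally independent and identically distributed given $(A_{-I},M')$. Their joint law is therefore symmetric, with both marginals equal to $\pi$. Averaging over $I$ gives stationarity and reversibility. Each of the two memories is at expected distance $r/2$ from $M'$, so they are at expected distance at most $r$ from each other.

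We prove items 1 and 2 by induction, with the index sets fixed. Item 2 holds for $i=0$. Suppose it holds for $i-1$. Condition on $A^0,\dots,A^{i-1}$, and write $I=I_i$.

Since $M^{i-1}$ has law $\mu_{A^{i-1}}$, line 2 produces $M'$ with law $\mu_{A^{i-1}/I}$. This law depends only on $A^{i-1}_{-I}$. It is therefore also the law of $M'$ in $\mathcal E_I$ given $A_{-I}=A^{i-1}_{-I}$. Hence line 3 produces a sample from $\pi$ conditioned on $A_{-I}=A^{i-1}_{-I}$. Such a sample consists of a uniform resplitting $A^i$ and a memory with law $\mu_{A^i}$. ∎

## B Proof of Proposition 3

All sums over $R$ in this appendix range over $\mathcal R$. Define
$$h_{c,R}=\Pr[c\in C_R\mid A^0,M^0].$$

**Lemma 6.** $\displaystyle\sum_c\sum_R\frac{\mathbb E\,h_{c,R}^2}{R}\le4r.$

*Proof.* Extend the stationary chain to all integer times. Fix a cell $c$, and let $T$ be the set of integers $i$ such that $M^{i-1}$ and $M^i$ differ at $c$.

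Given the state at time zero, the past and the future are independent. By reversibility, the reversed past has the same conditional law as the future. Hence
$$\mathbb E\,h_{c,R}^2=\Pr\big[T\cap[1-R,0]\ne\emptyset\ \text{ and }\ T\cap[1,R]\ne\emptyset\big].$$
On this event, $T$ has consecutive elements $a\le0<a+\ell$ with $\ell<2R$. For each $\ell$ there are $\ell$ possible values of $a$.

Let $q_\ell$ be the probability that $0$ and $\ell$ are consecutive elements of $T$. Stationarity gives $\mathbb E\,h_{c,R}^2\le\sum_{\ell<2R}\ell q_\ell$. Since the values of $R$ are distinct powers of two,
$$\sum_R\frac{\mathbb E\,h_{c,R}^2}{R}\le\sum_{\ell\ge1}\ell q_\ell\sum_{R>\ell/2}\frac1R\le4\sum_{\ell\ge1}q_\ell\le4\Pr[0\in T].$$
Summing over $c$ gives $4\,\mathbb E\,\Delta(M^{-1},M^0)\le4r$. ∎

**Lemma 7.** *If $X$ is binomial with mean $\lambda$, then $\mathbb E\,(X-1-2\lambda)_+^2\le\min\{1,\lambda\}^2$.*

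*Proof.* We have $(X-1)_+^2\le X(X-1)$ and $\mathbb E\,X(X-1)\le\lambda^2$. This settles the case $\lambda\le1$.

For $\lambda\ge1$, use $(X-2\lambda)_+\le(X-\lambda)^2/(4\lambda)$ and $\mathbb E(X-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$. The expectation in the lemma is then at most $1/4$. ∎

**Proof of Proposition 3.** The index sets are independent of each other and of $(A^0,M^0,\omega)$. Given this triple, $X_{c,R}$ is binomial with $R$ trials and some success probability $f_c\le4d_c/k$. By (2),
$$\mathbb E\sum_cf_c\le4mt.$$
For $a,f>0$, splitting the sum at $R=a/f$ gives $\sum_R\min\{a,Rf\}^2/R\le4af$. Consequently,
$$\sum_c\sum_R\frac{\mathbb E\min\{a,Rf_c\}^2}{R}\le16\,amt.\tag{3}$$

We use the pointwise inequality
$$\min\{w,X_{c,R}\}\le1+2\min\{w,Rf_c\}+(X_{c,R}-1-2Rf_c)_+.$$
Multiply it by $\mathbf 1\{c\in C_R\}/R$, take expectations, and sum over $c$ and $R$. We bound the three resulting terms.

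Since $\mathbb E|C_R|\le Rr$, the first term is at most $Jr$.

The tapes are independent of the chain, so the second term equals
$$2\sum_{c,R}\frac{\mathbb E\big[h_{c,R}\min\{w,Rf_c\}\big]}{R}.$$
By Cauchy–Schwarz, Lemma 6, and (3) with $a=w$, this is at most
$$2\sqrt{4r}\,\sqrt{16wmt}=16\sqrt{rwmt}.$$

For the third term, Cauchy–Schwarz, Lemma 7, and (3) with $a=1$ give the bound
$$\Big(\sum_R\frac{\mathbb E|C_R|}{R}\Big)^{1/2}\Big(\sum_{c,R}\frac{\mathbb E\min\{1,Rf_c\}^2}{R}\Big)^{1/2}\le4\sqrt{Jrmt}.$$
Adding the three bounds and using $J\le w$ proves the proposition. ∎

## C Proof of Proposition 4

Two random index sets intersect with probability at most $16/k$. Thus
$$\Pr[\mathcal D]\ge1-\frac{8R^2}{k}\ge\frac12.$$
We write $\mathbb E_{\mathcal D}$ for expectation in the experiment of Algorithm 3. All entropies below refer to that experiment. The two runs have the same law and are conditionally independent given $Y$. They share $B$, $\omega$, $S$ and $\widetilde M$, since these are functions of $Y$.

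**Step 1: there are few hubs and few confused elements.** By (2), the expected number of hubs is at most $600mt^2$. The hubs are independent of the index sets, so the same bound holds given $\mathcal D$.

To count confused elements, first drop the conditioning on $\mathcal D$. Fix $(A^0,M^0,\omega)$, a step $i$, and an element $x\in A^0_j$. We have $j\in I_i$ with probability $4/k$. Given this, a non-hub cell $c$ in the trace of $x$ is read by another set indexed by $I_i$ with probability at most
$$\frac{3(d_c-1)}{k-1}\le\frac{3d_c}{k}\le\frac1{200t}.$$
The traces contain at most $kmt$ addresses in expectation. Each step therefore contributes at most $m/50$ confused elements in expectation. Conditioning on $\mathcal D$ at most doubles the total, so
$$\mathbb E_{\mathcal D}[\text{number of confused elements}]\le \frac{mR}{25}=\frac N{100}.\tag{4}$$

**Step 2: covered elements are predicted correctly.** Executions of Find with the same tape on two memories agree up to and including the first probe of a cell where the memories differ. If there is no such probe, their outputs also agree.

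Hence the trace of $x$ on $M^0$ agrees with its trace on $\widetilde M$ through position $p(x)$. The corresponding trace in the second run agrees with the trace on $\widetilde M$ through position $p^*(x)$. It follows that if $p^*(x)\le p(x)$, then $e^*(x)$ occurs in the trace of $x$ on the original memory $M^0$.

Let $x$ and $y$ be covered elements of one group, and put $e=e^*(x)=e^*(y)$. Both of their traces on $M^0$ contain $e$. There are two cases.

- If $e$ is an output, then $x$ and $y$ have the same name in $M^0$. They therefore have the same color.
- If $e$ is an address, then $e\notin S$, because the initial memory of the second run agrees with $\widetilde M$ on $S$. So $e$ is not a hub of the original run. Since $x$ is not confused, $y$ has the same color as $x$.

Thus line 6 predicts every covered element correctly.

Given $Y$, the positions $p(x)$ and $p^*(x)$ are independent and identically distributed. Hence $p^*(x)\le p(x)$ with probability at least $1/2$. Together with (4), this shows that the expected number of wrong predictions is at most $0.51N$.

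**Step 3: the prediction needs much information.** Let $\mathcal G$ be the collection of groups, and let $\gamma$ be the list of colors assigned to them. Given $B$, the coloring $\chi$ is uniform among those that use each color $m$ times in each block.

The balanced multinomial coefficient is the largest of at most $(4m+1)^3$ coefficients that sum to $4^{4m}$. Therefore
$$H(\chi\mid B)\ge2N-3R\log(4m+1).$$

By Fano's inequality, a color predicted with error probability $\epsilon$ has conditional entropy at most $1+\epsilon\log3$. Apply this to each element for fixed $B$, sum over the elements, and average over $B$. By Step 2,
$$H(\chi\mid Y,\mathcal G,\gamma)\le N+0.51N\log3\le1.81N.$$
Since $N=4mR$, we obtain
$$I(\chi;Y,\mathcal G,\gamma\mid B)\ge0.76\,mR-3R\log(4m+1).\tag{5}$$

**Step 4: the prediction uses little information.** On $\mathcal D$, each block is resplit exactly once. By item 1 of Proposition 2, $A^R$ is independent of $\chi$ given $B$. By item 2 and the independence of the tapes, $(\omega,M^R)$ is also independent of $\chi$ given $B$. Hence
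$$I(\chi;Y\mid B)\le H(Z).$$
The groups are determined by the second run, so $I(\chi;\mathcal G\mid Y)=0$. Given the groups, $\gamma$ takes $2|\mathcal G|$ bits. The chain rule gives
$$I(\chi;Y,\mathcal G,\gamma\mid B)\le H(Z)+2\,\mathbb E_{\mathcal D}|\mathcal G|.$$

The advice has a prefix-free encoding of length $(2w+1)|S|+1\le3w|S|+1$. By Step 1,
$$H(Z)\le1+1800\,wmt^2+3\,\mathbb E_{\mathcal D}\sum_{c\in C_R:\ X_{c,R}>w}w.$$

We count the groups in terms of the second run. At most $4R$ groups are labeled by outputs. If an address $c$ labels a group, then $c\in C_R\setminus S$ in that run, and so $X_{c,R}\le w$. Such an address labels at most $X_{c,R}$ groups, one for each block that reads it. The two runs have the same law, so
$$\mathbb E_{\mathcal D}|\mathcal G|\le4R+\mathbb E_{\mathcal D}\sum_{c\in C_R:\ X_{c,R}\le w}X_{c,R}.$$
Combine these bounds, using $R\ge10^5wt^2$ and $\mathbb E_{\mathcal D}\Gamma_R\le2\,\mathbb E\,\Gamma_R$. The result is
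$$I(\chi;Y,\mathcal G,\gamma\mid B)\le6\,\mathbb E\,\Gamma_R+0.018\,mR+9R.\tag{6}$$

From (5) and (6),
$$6\,\mathbb E\,\Gamma_R\ge\big(0.742\,m-9-3\log(4m+1)\big)R\ge0.6\,mR,$$
where the last inequality uses $m\ge1024$. ∎

## D Proof of Lemma 5

We use induction on $k$. For $k=2$ the two sides are equal. Let $k\ge3$, assume $\mathbb Ef=0$, and put $g_l=\mathbb E[f\mid A_l]$. All norms are $L^2$ norms.

For $l\ne l'$, the conditional law of $A_{l'}$ given $A_l$ is one step of the random walk on the Kneser graph of $m$-subsets of $U$. The eigenvalues of this walk on functions of mean zero are [Lov79]
$$\theta_j=(-1)^j\prod_{i=0}^{j-1}\frac{m-i}{(k-1)m-i},\qquad1\le j\le m.$$
Each factor is at most $1/(k-1)$. Hence every $\theta_j$ lies in $[-1/(k-1),\,1/(k-1)^2]$.

Expand the functions $g_l$ in a common orthonormal eigenbasis. Consider an eigenfunction with eigenvalue $\theta$ and coefficients $a_1,\dots,a_k$. Its contribution to $\|\sum_lg_l\|^2$ is
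$$(1-\theta)\sum_la_l^2+\theta\Big(\sum_la_l\Big)^2\le\max\{1-\theta,\ 1+(k-1)\theta\}\sum_la_l^2\le\frac k{k-1}\sum_la_l^2.$$
Therefore
$$\sum_l\|g_l\|^2=\Big\langle f,\sum_lg_l\Big\rangle\le\|f\|\Big(\frac k{k-1}\sum_l\|g_l\|^2\Big)^{1/2},$$
which gives $\sum_l\|g_l\|^2\le\frac k{k-1}\|f\|^2$. It follows that
$$\frac1k\sum_l\mathbb E\operatorname{Var}(f\mid A_l)=\|f\|^2-\frac1k\sum_l\|g_l\|^2\ge\frac{k-2}{k-1}\operatorname{Var}f.$$

Given $A_l$, the other sets form a $(k-1,m)$-instance. Apply the induction hypothesis to it and average over $l$. This bounds the left side above by $(k-2)\,\mathbb E_I\,\mathbb E\operatorname{Var}(f\mid A_{-I})$. Multiplying by $(k-1)/(k-2)$ proves the lemma. ∎
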